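\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem[style=definition]{definition}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\conn}{\rightleftharpoons}
\newcommand{\rele}{\bowtie}
\newcommand{\es}{\varnothing}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\bx}[1]{\fbox{\parbox[c][1.2cm][c]{2.6cm}{\centering\small #1}}}

\title{A Greedy Proof that Optimal Correlated Equilibria Are Computable in Polynomial Time in Triangle-Free Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing over the correlated equilibria of an extensive-form game requires a description of the players' correlation plans. Farina and Sandholm proved that the mass-conservation constraints of von Stengel and Forges are such a description in all two-player \emph{triangle-free} games, a class that contains the games with public chance moves. In these games, an optimal extensive-form correlated equilibrium (EFCE), extensive-form coarse correlated equilibrium (EFCCE), or normal-form coarse correlated equilibrium (NFCCE) can therefore be found in polynomial time. Their proof decomposes the whole polytope recursively and then studies its vertices. We prove the same theorem with one greedy loop. Given a vector that satisfies the constraints, the loop finds a pair of deterministic plans in its support. Subtracting that pair and repeating writes the vector as a distribution over pairs of plans.
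\end{abstract}

\section{Introduction}

In a correlated equilibrium~\cite{Aumann}, a mediator draws a strategy for each player from a known joint distribution, and no player gains by ignoring the resulting advice. Sequential games admit several versions of this idea, depending on when a player may walk away. In an NFCCE~\cite{MV} she decides before the game starts. In an EFCCE~\cite{FBS} she decides at each move before hearing the recommendation, and in an EFCE~\cite{vSF} she decides after hearing it.

For all three concepts, the incentives depend on the joint distribution only through a vector of polynomial dimension, its \emph{correlation plan}. The obstacle to finding an optimal equilibrium is describing the polytope $\Xi$ of these vectors. Von Stengel and Forges~\cite{vSF} introduced a relaxation $\cV\supseteq\Xi$ with polynomially many constraints. They showed that it is exact in two-player games without chance moves, and that optimization is NP-hard once chance is allowed. Farina and Sandholm~\cite[Theorem~5]{FS} extended the equality $\Xi=\cV$ to triangle-free games. Their theorem has since been applied to team games~\cite{FCGS}. Later work gives extended formulations for timed games, with size governed by parameters of the information structure~\cite{ZS,ZFCS}.

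The proof in~\cite{FS} is the only earlier proof of $\Xi=\cV$ for triangle-free games that we know of. Building on~\cite{FLFS}, it generates $\cV$ by a chain of \emph{scaled extensions}, using a recursive procedure with two recursive subroutines. Inductive contracts for these routines show that every entry is filled in once and that the constraints left unenforced hold anyway. The proof then tracks the vertices through the chain to show that they are integral, and finally shows that integral points factor into pairs of plans.

In this paper we prove the theorem in full generality without any of these steps, and without assuming any result of~\cite{FS}. The saving comes from looking only at which entries of a given $v\in\cV$ are positive. We never construct entries of $v$, so there are no identities between them to verify.

\begin{figure}[t]\centering
$\bx{Public chance}\overset{\text{Thm.~\ref{thm:public}}}{\Longrightarrow}
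\bx{Triangle-free}\overset{\text{Thm.~\ref{thm:greedy}}}{\Longrightarrow}
\bx{Each $v\in\cV$ supports a pair of plans}\overset{\text{Thm.~\ref{thm:main}}}{\Longrightarrow}
\bx{$\Xi=\cV$}$
\caption{The chain of implications proved below.}\label{fig:overview}
\end{figure}

Figure~\ref{fig:overview} summarizes the argument. In Section~\ref{sec:greedy} we build a pair of plans in the support of $v$, one action at a time. We always act at a pending information set that is connected to the most other pending ones, and a single invariant shows that a suitable action exists. In Section~\ref{sec:main} we deduce $\Xi=\cV$ by repeated subtraction.

Three ingredients have earlier sources. The subtraction is the usual proof of Birkhoff's theorem on doubly stochastic matrices~\cite{Birkhoff}. Choosing each action against one \emph{reference sequence} of the opponent is how von Stengel and Forges~\cite{vSF} generate recommendations in games without chance. Our selection rule is a version of the comparison of ranks in~\cite[Section~3.2 and Lemma~2]{FS}. What we add is the greedy loop and its invariant, which combine these ideas into a short proof for all triangle-free games.

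\section{Preliminaries}\label{sec:prelim}

\head{Extensive-form games}
We consider finite game trees with two players, perfect recall, and possibly chance moves. In statements about running time, all data are rational. An information set $I$ has action set $A_I$. The set $\Sigma_i$ of \emph{sequences} of Player~$i$ consists of the empty sequence $\es$ and the pairs $Ia$, where $I$ belongs to Player~$i$ and $a\in A_I$.

By perfect recall, the owner of $I$ makes the same moves on all paths from the root to $I$. The last of them is the \emph{parent} $\sigma(I)$, with $\sigma(I)=\es$ if there is none. We call $I$ a \emph{child} of $\sigma(I)$. Distinct information sets of one player with the same parent are \emph{siblings}. The \emph{prefixes} of $Ia$ are $Ia$ and the prefixes of $\sigma(I)$, and the only prefix of $\es$ is $\es$. We write $s'\preceq s$ if $s'$ is a prefix of $s$. The prefixes of a sequence are totally ordered by $\preceq$.

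Information sets $I,J$ of different players are \emph{connected}, written $I\conn J$, if some root-to-leaf path meets both. A sequence $t$ of the other player is \emph{relevant to} $I$, written $I\rele t$, if $t=\es$ or if $t=Jb$ with $I\conn J$. A pair $(s,t)\in\Sigma_1\times\Sigma_2$ is \emph{relevant} if one of its members is empty, or if $s=Ia$ and $t=Jb$ with $I\conn J$. The relevant pairs form the set $\Sigma_1\rele\Sigma_2$. A path that meets a child of $Ia$ also meets $I$, so
\begin{equation}\label{eq:H}
\text{whatever is connected or relevant to a child of $Ia$ is connected or relevant to $I$.}
\end{equation}
In particular, a relevant pair stays relevant when its members are replaced by prefixes.

\head{Polytope of correlation plans ($\Xi$)}
We identify a \emph{(reduced-normal-form) plan} of Player~$i$ with the set $\pi_i\subseteq\Sigma_i$ of sequences that it plays. Thus $\es\in\pi_i$, and for each information set $I$ of that player, $\pi_i$ contains exactly one sequence $Ia$ if $\sigma(I)\in\pi_i$ and none otherwise. For a pair of plans $\pi=(\pi_1,\pi_2)$, let $\chi^\pi\in\{0,1\}^{\Sigma_1\rele\Sigma_2}$ be the indicator of the relevant pairs in $\pi_1\times\pi_2$. The \emph{correlation plan} of a distribution $\mu$ over pairs of plans is $\sum_\pi\mu(\pi)\chi^\pi$. The set $\Xi$ of correlation plans is therefore the convex hull of the vectors $\chi^\pi$. An equilibrium is \emph{optimal} if it maximizes a given linear function of the correlation plan, such as social welfare, among the equilibria of its kind.

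\head{The von Stengel-Forges polytope ($\cV$)}
The polytope $\cV$ consists of the nonnegative vectors $v$, indexed by relevant pairs, that satisfy $v[\es,\es]=1$ and the conservation constraints
\begin{equation}\label{eq:C}
\sum_{a\in A_I}v[Ia,t]=v[\sigma(I),t]\quad(I\rele t),
\qquad
\sum_{b\in A_J}v[s,Jb]=v[s,\sigma(J)]\quad(J\rele s).
\end{equation}
Here $I$ belongs to Player~1 and $J$ to Player~2. Each $\chi^\pi$ lies in $\cV$ by the definition of a plan, so $\Xi\subseteq\cV$. A sum of nonnegative terms is at least as large as each term. Hence every nonnegative solution of~\eqref{eq:C} is monotone:
\begin{equation}\label{eq:M}
v[s',t']\ge v[s,t]\qquad\text{whenever $(s,t)$ is relevant, $s'\preceq s$ and $t'\preceq t$.}
\end{equation}

\section{Greedy Construction of Plans in the Support of $v$}\label{sec:greedy}

The whole proof turns on the following notion.

\begin{definition}
Let $\pi_1\subseteq\Sigma_1$ and $\pi_2\subseteq\Sigma_2$. A vector $v$ \emph{supports} $(\pi_1,\pi_2)$ if $v[s,t]>0$ for every relevant pair $(s,t)\in\pi_1\times\pi_2$.
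\end{definition}

Given $v\in\cV$, we want to grow a supported pair of plans without ever undoing a choice. The three games in~\cite[Figure~2]{FS} show what can go wrong. In each of them, every information set has parent $\es$ and two actions, which we call $0$ and $1$.

\head{First example}
Player~1 has information sets $A,B$, and both are connected to Player~2's only information set $C$. Let $v$ be the correlation plan obtained by playing one fair random bit at all three. If we begin with $A0$ and $B1$, then no action at $C$ is compatible with both. If we begin at $C$, which has the most connections, then $A$ and $B$ each face just one earlier choice, and~\eqref{eq:C} provides a compatible action.

\head{Second example}
Now Player~2 has information sets $C,D$, and the only connections are $A\conn C$ and $B\conn D$. No information set can face two earlier choices, so every order works.

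\head{Third example}
Finally, let both $A$ and $B$ be connected to both $C$ and $D$. Give each of the pairs $(A,C)$, $(A,D)$, $(B,C)$ two equal fair bits, and give $(B,D)$ two opposite fair bits. All marginals are uniform, so this defines a point of $\cV$, known as the Popescu--Rohrlich box~\cite{PR}. It supports no pair of plans, because the first three requirements force $B$ and $D$ to agree.

\subsection{A Sufficient Condition for the Success of the Construction}

The hypothesis of Farina and Sandholm admits the first two examples and excludes the third.

\begin{definition}[Triangle-freeness~\cite{FS}]\label{def:tf}
A game is \emph{triangle-free} if it has no siblings $I,I'$ of Player~1 and siblings $J,J'$ of Player~2 such that $J'\conn I\conn J\conn I'$.
\end{definition}

The condition is symmetric in the players. Chance moves are \emph{public} if, for each information set, all paths from the root to it carry the same list of chance outcomes.

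\begin{restatable}[\cite{FS}]{theorem}{thmpublic}\label{thm:public}
If the chance moves of a game are public, then the game is triangle-free.
\end{restatable}

This fact only serves to apply the main theorem to games with public chance. Appendix~\ref{app:public} recalls its proof.

\subsection{Computation of the Plans}

The procedure $\textsc{Greedy}(v)$ maintains sets $\pi_1,\pi_2$ of \emph{chosen} sequences, both initially $\{\es\}$. An information set $I$ is \emph{open} if $\sigma(I)$ is chosen but no sequence $Ia$ is. The \emph{neighbors} of an open information set are the open information sets connected to it. While some information set is open, the procedure performs two steps.
\begin{enumerate}
\item Among the open information sets of both players, take one, $I$, with the most neighbors. Say that it belongs to Player~1; otherwise exchange the roles of the players.
\item Add to $\pi_1$ a sequence $Ia$ such that $v[Ia,t]>0$ for all $t\in\pi_2$ relevant to $I$.
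\end{enumerate}

Step~1 ensures that the sequences $t$ in Step~2 are all prefixes of one of them. By monotonicity, only that one needs to be checked. Appendix~\ref{app:greedy} gives the proof.

\begin{restatable}{theorem}{thmgreedy}\label{thm:greedy}
In a triangle-free game, for every $v\in\cV$, Step~2 can always be carried out, and $\textsc{Greedy}(v)$ ends in polynomial time with a pair of plans that $v$ supports.
\end{restatable}

\section{From Supported Plans to the Equality of $\cV$ and $\Xi$}\label{sec:main}

The constraints~\eqref{eq:C} are homogeneous, so they survive subtracting a multiple of $\chi^\pi$ from $v$. If $v$ supports $\pi$, the largest multiple that keeps the vector nonnegative creates a new zero entry. Repeating this exhausts $v$ and gives the theorem of Farina and Sandholm, with an explicit distribution as output (the proof is in Appendix~\ref{app:main}).

\begin{restatable}{theorem}{thmmain}\label{thm:main}
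Every two-player perfect-recall triangle-free game satisfies $\Xi=\cV$. In such games, an optimal EFCE, EFCCE, or NFCCE can be computed in polynomial time, as a distribution over at most $|\Sigma_1\rele\Sigma_2|$ pairs of plans.
\end{restatable}

The integrality of the vertices of $\cV$, an intermediate step in~\cite{FS}, is now a consequence, since every vertex of $\Xi$ is some $\chi^\pi$.

\section{Conclusions}

We derived $\Xi=\cV$ for triangle-free games, and with it the tractability of optimal EFCE, EFCCE, and NFCCE, from the fact that every point of $\cV$ supports a pair of plans. Triangle-freeness enters once, to show that the selected information set is the only neighbor of each of its neighbors. We do not recover the scaled-extension decomposition of~\cite{FS}. It has a separate use in regret minimization, but their main theorem does not need it.

\section*{Broader Impact}

This work makes a known theorem easier to verify and to teach. It does not change which equilibria a mediator can select, and the effect of that selection on the players still depends on the objective that the mediator adopts.

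\appendix

\section{Greedy Construction of Plans in the Support of $v$}

\subsection{Triangle-Freeness}\label{app:public}

The following is a condensed form of the argument in~\cite{FS}.

\thmpublic*
\begin{proof}
Suppose that $J'\conn I\conn J\conn I'$ as in Definition~\ref{def:tf}. Take a root-to-leaf path $P$ that meets $I$ and $J'$, and one, $Q$, that meets $I'$ and $J$. By perfect recall, no path meets two siblings. So $P$ and $Q$ separate at a node $x$ strictly before they meet any of the four information sets. Since $\sigma(I)=\sigma(I')$, the node $x$ is not Player~1's, and since $\sigma(J')=\sigma(J)$, it is not Player~2's. Hence $x$ is a chance node, and the lists of chance outcomes leading to $I$ and to $J$ differ in the position of $x$. But $I\conn J$ forces one of these lists to be an initial segment of the other, a contradiction.
\end{proof}

\subsection{Greedy Algorithm}\label{app:greedy}

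\thmgreedy*
\begin{proof}
We show by induction on the rounds that $v$ supports $(\pi_1,\pi_2)$ and that the following invariant holds.
\begin{quote}
$(*)$\quad Each open information set $K$ has a sequence $r(K)$ of the other player such that every neighbor of $K$ is a child of $r(K)$, and every chosen sequence relevant to $K$ is a prefix of $r(K)$.
\end{quote}
Initially both claims hold, with $r(K)=\es$. Consider a round in which Step~1 selects $I$. By symmetry, let $I$ belong to Player~1.

\medskip\noindent\emph{Step~2 can be carried out.}
The sequences $t\in\pi_2$ relevant to $I$ include $\es$ and are prefixes of $r(I)$. So they are all prefixes of the longest among them, $t^*$. The pair $(\sigma(I),t^*)$ is relevant and both members are chosen, so $v[\sigma(I),t^*]>0$. By~\eqref{eq:C}, some $a\in A_I$ has $v[Ia,t^*]>0$. By~\eqref{eq:M}, $v[Ia,t]>0$ for all these $t$. Any choice allowed by Step~2 keeps $(\pi_1,\pi_2)$ supported.

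\medskip\noindent\emph{Before Step~2, $I$ is the only neighbor of each of its neighbors.}
Suppose that a neighbor $J$ of $I$ has another neighbor $I'$. Since $I$ has at least as many neighbors as $J$, it has a neighbor $J'\ne J$. By $(*)$, $I,I'$ are children of $r(J)$ and $J,J'$ are children of $r(I)$. Then $J'\conn I\conn J\conn I'$ contradicts triangle-freeness.

\medskip\noindent\emph{The invariant is preserved.}
Choosing $Ia$ closes $I$ and opens the children of $Ia$. Let $K$ be open afterwards.
\begin{itemize}
\item If $K$ is a child of $Ia$, set $r(K)=r(I)$. By~\eqref{eq:H}, $K$ inherits $(*)$ from $I$.
\item If $K$ was a neighbor of $I$, then $r(K)$ was $\sigma(I)$. Replace it by $Ia$. The chosen sequences relevant to $K$ are prefixes of $Ia$. The only neighbor of $K$ was $I$, so all its neighbors are now children of $Ia$.
\item Otherwise keep $r(K)$. Here $K$ was already open and is not connected to $I$. So $Ia$ is not relevant to $K$, and by~\eqref{eq:H}, $K$ gains no neighbor.
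\end{itemize}

This completes the induction. Each round takes polynomial time and closes a different information set. When none is open, $\pi_1$ and $\pi_2$ are plans.
\end{proof}

\section{Equality of $\cV$ and $\Xi$}\label{app:main}

\subsection{Preliminaries: Incentive Constraints}\label{app:lp}

As in~\cite{FS}, the algorithmic claim uses the known linear formulation of the incentive constraints~\cite{vSF,FLFSa,FBS,ZFCS}. It holds in every two-player perfect-recall game, and we recall it for completeness.

A \emph{trigger} of a player is a pair $(s,I)$, where $I$ is one of her information sets. For EFCE, $s=Ia$ for some $a\in A_I$. For EFCCE, $s=\sigma(I)$. For NFCCE, $s=\es$ and the root takes the place of $I$. A deviating player follows her recommended plan, except that if it contains $s$, she switches to a fixed strategy $y$ on reaching $I$. A distribution is an equilibrium of the given kind if no such deviation benefits either player.

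Fix a trigger of Player~1; Player~2 is symmetric. Let $Z_I$ be the set of leaves below $I$. For a leaf $z$, let $s_z,t_z$ be the players' last sequences on the path to $z$, and let $g(z)$ be Player~1's payoff times the product of the chance probabilities on that path. In sequence form~\cite{vS}, $y$ ranges over a nonempty polytope $\{y\ge0:Fy=f\}$ of polynomial size, and $y[s_z]$ is the probability that it makes all of Player~1's moves from $I$ to $z$. The deviation matters only when the plan contains $s$ and play reaches $I$. So, under the correlation plan $\xi$, it is unprofitable exactly when
\[
\sum_{z\in Z_I}g(z)\,\xi[s,t_z]\,y[s_z]\;\le\sum_{z\in Z_I:\ s\preceq s_z}g(z)\,\xi[s_z,t_z].
\]
All pairs here are relevant, because the path to $z$ meets the information sets involved. The inequality has the form $y^\top M\xi\le b^\top\xi$. By linear programming duality, it holds for all $y$ if and only if some vector $q$ satisfies
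\begin{equation}\label{eq:dual}
F^\top q\ge M\xi,\qquad f^\top q\le b^\top\xi .
\end{equation}
There is one such system for each of the linearly many triggers.

\subsection{Proof of the Main Theorem}

\thmmain*
\begin{proof}
We saw in Section~\ref{sec:prelim} that $\Xi\subseteq\cV$. Conversely, let $v\in\cV$. We maintain a nonnegative solution $w$ of~\eqref{eq:C}, starting from $w=v$. If $w\ne0$, then $w[\es,\es]>0$ by~\eqref{eq:M}. Theorem~\ref{thm:greedy}, applied to $w/w[\es,\es]\in\cV$, gives a pair of plans $\pi$ that $w$ supports. Replace $w$ by $w-\lambda\chi^\pi$, where
\[
\lambda=\min\{w[s,t]:\chi^\pi[s,t]=1\}>0 .
\]
The result is a nonnegative solution of~\eqref{eq:C} with strictly fewer positive entries. After at most $|\Sigma_1\rele\Sigma_2|$ subtractions we reach $w=0$, so $v=\sum_k\lambda_k\chi^{\pi^k}$. The entry $(\es,\es)$ shows that $\sum_k\lambda_k=1$. Hence $v\in\Xi$, and $\Xi=\cV$.

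To compute an optimal equilibrium, maximize the objective over $\xi\in\cV$ subject to~\eqref{eq:dual} for every trigger. This linear program has polynomial size. It is feasible because a Nash equilibrium exists, and its value is finite because $\cV$ is bounded. Since $\cV=\Xi$, an optimal solution is the correlation plan of an optimal equilibrium. The subtractions above turn it into a distribution over at most $|\Sigma_1\rele\Sigma_2|$ pairs of plans. They take polynomial time: if $D$ is the least common denominator of the entries of $\xi$, then every entry of $w$ remains an integer multiple of $1/D$ in $[0,1]$.
\end{proof}

\end{document}
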